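# Exact Long-Range Minimum Action Distances from Local Predictions with Independent Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-range Minimum Action Distances (MAD) can be estimated by chaining the short-range predictions of a learned model. The existing guarantee for this approach loses accuracy at every hop and allows no false shortcuts. We show that both restrictions can be removed when the model's errors are random.

Consider any Markov decision process with $n$ states. Suppose that, for each $j\le\kappa$, the model misjudges whether a distance is at most $j$ with probability at most a fixed $\eta<1/2$, independently across state pairs. Suppose also that each state has a shortlist of at most $V$ possible neighbours within distance $\kappa$, where $V=n$ needs no side information. We recover any given distance larger than $\kappa$ **exactly**, with high probability, once $\kappa$ exceeds a constant times $\sqrt{\log n}+\log V$. This order is necessary in the worst case. When $\log V=o(\sqrt{\log n})$, the threshold is sharp and equals $\sqrt{2\log n/I}$, where $I=-\frac12\log(4\eta(1-\eta))$.

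## 1 Introduction

An agent that knows how many actions separate two states can plan by moving to whichever successor is closest to its goal. This number is the Minimum Action Distance. Learned approximations to it tend to be useful only at short range, so long distances must be assembled from short ones.

Steccanella, Evans, Esterhuysen and Jonsson (2026) do this by taking shortest paths in a graph of landmark states. Their analysis assumes that every short-range prediction is accurate, and its error bound grows linearly with the number of hops. The assumption matters because a single underestimated edge can capture a shortest path. This leaves a basic question: when do unreliable local predictions determine the long-range distances at all?

We answer it for errors that are independent across pairs of states, or across pairs of small known cells. The errors may be arbitrarily large and may affect most predictions. We require that underestimation and overestimation each have probability at most a fixed $\eta<1/2$ within the model's range.

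The starting point is that a route cannot be too short by accident in just one prediction. Suppose the model's range spans $\kappa$ points of a route. If the route claims to arrive even one action too early, then, away from its ends, about $\kappa^2/2$ of its local claims must be false. Our estimator tests these claims together.

We make three contributions.

1. **Exact recovery (Sections 4 and 5).** Under the error model above, every long-range query in every finite environment is answered exactly with high probability once $\kappa\ge(1+\zeta)\sqrt{2\log n/I}+C\log V$. Here $\zeta>0$ is arbitrary, $C$ depends on $\eta$ and $\zeta$, and $V$ bounds the size of given shortlists of possible neighbours. Without shortlists, $\kappa=O(\log n)$ suffices.
2. **Matching lower bounds (Section 6).** For a fixed cell scale, the first term is necessary with its exact constant, and the second up to a constant. Below the first threshold, the worst-case error is polynomial in $n$.
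3. **Computational cost (Sections 4.3 and 6).** At the threshold, a query takes time $n^{1+o(1)}$ when $\log V=o(\sqrt{\log n})$, and $n^{O(\log n)}$ without shortlists. A reduction from planted clique indicates that the latter cost is unavoidable.

## 2 Related Work

**Graph-based planning.** Eysenbach et al. (2019) search a graph of observed states using learned distances, and use ensembles to suppress spurious edges. Emmons et al. (2020) remove faulty edges after failed attempts to traverse them. Steccanella et al. (2026) prove two-sided error bounds when no such edges are present.

**Denoising distances.** Fefferman, Marty and Ren (2025) and Huang, Jiradilok and Mossel (2026a, 2026b) recover distances from independent noisy pairwise observations. They obtain approximate distances in symmetric spaces, under regularity assumptions on the sampling measure. The last of these papers also suggests a statistical–computational gap. Bateni et al. (2024) study clustering and spanning trees with a randomly corrupted distance oracle.

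**Recovery from pairwise measurements.** Cut sizes and Chernoff exponents govern the recovery of vertex labels on a known measurement graph (Chen, Suh and Goldsmith, 2016; Chen, Kamath, Suh and Tse, 2016). Ding et al. (2021) find sharp thresholds for recovering a ring lattice whose vertices have been permuted.

**Relation to this work.** Our unknown is an arbitrary directed graph. Its edges generally cannot be recovered, yet its long-range distances can be recovered exactly. We borrow the union bound over cuts from the work on pairwise measurements. Our use of groups of states that correct one another goes back to von Neumann (1956). Producing a short list and then checking it on separate data follows the pattern of Charikar, Steinhardt and Valiant (2017). The main new steps are Lemma 1, which turns a false route into a large cut, and Lemma 3, which uses the triangle inequality to keep the list short.

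## 3 Problem Setting

We consider a Markov decision process with a finite state set $\mathcal S$ of size $n$. Its *support graph* has an edge $x\to y$ when some action can take $x$ to $y$. The MAD $d^*(x,y)\in\{0,1,\dots\}\cup\{\infty\}$ is the shortest-path distance in this graph. We assume no symmetry, connectivity or degree bound.

The base model $d_\theta$ is a random integer-valued function on ordered pairs of states. Real outputs can be rounded first. Evaluating the same pair again returns the same value.

Fix positive integers $\delta$ and $\kappa$, and put $R=\kappa\delta$. A query $(s_0,s_g)$ is *long-range* if $d^*(s_0,s_g)>R$, which includes unreachable goals. The estimator sees no transitions. It is given $\mathcal S$, $d_\theta$, the parameters, and two structures:

- a fixed partition of $\mathcal S$ into *cells*, within which errors may be correlated;
- for each state $x$, a fixed *shortlist* $\mathcal N(x)\subseteq\mathcal S$ of size at most $V$, where $R\le V\le n$.

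Singleton cells with $\delta=1$ are allowed, as is $\mathcal N(x)=\mathcal S$.

Throughout, $\eta\in(0,\frac12)$ and $\zeta\in(0,1)$ are fixed, logarithms are natural, and
$$
\gamma=\tfrac12-\eta,\qquad I=-\tfrac12\log\bigl(4\eta(1-\eta)\bigr).
$$
Constants in the upper bounds depend only on $\eta$ and $\zeta$.

## 4 Cut-Verified Distance Decomposition

The estimator searches for the shortest route that passes a family of majority tests. It uses the parameters
$$
\xi=\zeta/8,\qquad w=2\kappa\lceil5/\xi^2\rceil+1,\qquad k=\lfloor\xi\kappa/10\rfloor,\qquad r=\lfloor\gamma k/12\rfloor .
$$

A *timed state* is a pair $(x,i)\in\mathcal S\times\mathbb Z$. We say that $u=(x,i)$ *reaches* $v=(y,j)$ if $d^*(x,y)\le j-i$. This relation is transitive by the triangle inequality.

When $1\le j-i\le R$, the model casts a *vote* on $(u,v)$, which is yes if $d_\theta(x,y)\le j-i$. The vote is *wrong* if it disagrees with whether $u$ reaches $v$.

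> **Algorithm 1.**
>
> **BuildLandmarks**$(s_0,d_\theta)$
> 1. Set $\mathcal C\leftarrow\emptyset$.
> 2. Visit the frames $(C_1,\dots,C_9)$ in a fixed order. If no member of $\mathcal C$ covers the current frame, add $C_5$ to $\mathcal C$.
> 3. Return $\mathcal C$.
>
> **QueryDistance**$(s_0,s_g,d_\theta)$
> 1. Build landmarks at $s_0$ using $d_\theta$, and at $s_g$ using its transpose.
> 2. Return the least integer $L>R$ for which a route of length $L$ is accepted, or $\infty$ if there is none.

We write $\hat d(s_0,s_g)$ for the output. The remaining terms are defined next.

### 4.1 Constructing the Landmarks

The *zone* of $s_0$ is $\mathcal N(s_0)\times\{1,\dots,R\}$. A *panel* is a subset of the zone whose members lie in distinct cells.

Let $A$ and $B$ be panels, with every time in $A$ smaller than every time in $B$. Write $A\xrightarrow{a}B$ if we can delete at most $a$ members from each so that, for all $r$-element subsets $A'$ and $B'$ of what remains, at least half of the votes on $A'\times B'$ are yes.

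A *frame* is a sequence of nine panels
$$
C_1\xrightarrow{0}C_2\xrightarrow{0}\cdots\xrightarrow{0}C_9
$$
that avoids the cell of $s_0$, where $C_l$ consists of one member at each time $i\delta$ with $(l-1)k<i\le lk$. A panel $W$ *covers* the frame if
$$
C_1\xrightarrow{r}W\xrightarrow{r}C_9 .
$$
The panels stored by Algorithm 1 are the *landmarks*.

A panel $U$ whose times all exceed $9k\delta$ is *anchored at $s_0$* if there is a landmark $W$ such that:

- at least half of the votes from $(s_0,0)$ to $W$ are yes; and
- $W\xrightarrow{2r}U$.

**Why landmarks are needed.** Consider a region made of wide layers, each fully connected to the next, that is unreachable from $s_0$. Each layer may contain a state that the model wrongly places near $s_0$. These states form a genuine path on which every vote from $s_0$ is yes. The votes from $s_0$ must therefore be tested on a small family of panels chosen without looking at them.

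### 4.2 Querying Distances

A *route of length $L$* is a sequence of timed states $u_i=(x_i,i\delta)$ for $1\le i\le m=\lceil L/\delta\rceil-1$. A *window* is a set of at most $w$ consecutive indices. For a partition $(A,B)$ of a window, a *crossing pair* is a pair $(u_a,u_b)$ with $a\in A$, $b\in B$ and $1\le b-a\le\kappa$.

The *head* of the route consists of its members with times in $(9k\delta,R]$. The *tail* consists of those with times in $[L-R,\,L-9k\delta)$. The route is *accepted* if three conditions hold.

- **(R1)** We have $x_{i+1}\in\mathcal N(x_i)$ for $i<m$, and the states in each window lie in distinct cells.
- **(R2)** Whenever a partition of a window has at least $(\frac12-2\xi)\kappa^2$ crossing pairs, more than half of their votes are yes.
- **(R3)** The head is anchored at $s_0$. After each time $i$ is replaced by $L-i$, the tail is anchored at $s_g$ for the transposed model.

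### 4.3 Computational Cost

There are at most $V^{9k}$ frames, and each relation $A\xrightarrow{a}B$ that we use can be tested in time $2^{O(\kappa)}$. Building the landmarks therefore takes time $V^{O(\kappa)}$.

For the query, form a graph whose vertices are the sequences of $w$ states satisfying (R1) and (R2). Join two sequences when the second is a shift of the first by one position. There are at most $nV^w$ vertices, each of out-degree at most $V$.

Condition (R3) depends only on the first $\kappa$ states, the last $\kappa$ states, and $L-m\delta\in\{1,\dots,\delta\}$. Breadth-first search thus finds the shortest accepted route with $m\ge w$, and shorter routes can be enumerated. The total time is
$$
n\,V^{O(\kappa)} .
$$

## 5 Theoretical Analysis

### 5.1 Assumptions

**Assumption 1 (Better than chance locally).** For all states $x,y$ and all integers $1\le j\le R$,
$$
\Pr\bigl(\mathbf 1[d_\theta(x,y)\le j]\ne\mathbf 1[d^*(x,y)\le j]\bigr)\le\eta .
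$$

The error distribution may be unknown and different for every pair. One example is $\min(d^*,R+1)$ plus Gaussian noise of any fixed variance, rounded. Another underestimates arbitrarily with probability $0.49$ and overestimates arbitrarily with probability $0.49$. The limiting case $\eta=0$ is the local accuracy assumption of Steccanella et al. (2026) with zero tolerance.

**Assumption 2 (Independence beyond the cell scale).** Any two states in the same cell satisfy $d^*(x,y)<\delta$. The blocks $(d_\theta(x,y))_{x\in X,\,y\in Y}$, indexed by ordered pairs of cells $(X,Y)$, are mutually independent.

Predictions within one block may be arbitrarily dependent.

**Assumption 3 (Shortlists).** If $\min(d^*(x,y),d^*(y,x))\le R$, then $y\in\mathcal N(x)$.

All three assumptions survive reversing the graph and transposing the model. They also survive decreasing $\kappa$.

**Proof idea.** Divide a route into the members that $(s_0,0)$ reaches and those it does not. No member of the first class reaches a member of the second. If $L<d^*(s_0,s_g)$, anchoring forces the route to begin mostly in the first class and end mostly in the second. Some window then has about $\kappa^2/2$ crossing pairs, all of them false claims.

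A majority of their votes is wrong with probability at most about $e^{-I\kappa^2/2}$, and there are $nV^{O(\kappa)}$ partitioned windows to consider. Balancing these two quantities gives the threshold.

### 5.2 Exact Recovery

**Theorem 1 (Exact long-range distances).** There is a constant $C=C(\eta,\zeta)$ with the following property. Suppose Assumptions 1–3 hold and
$$
\kappa\;\ge\;(1+\zeta)\sqrt{\frac{2\log n}{I}}\;+\;C\log V. \tag{1}
$$
Then every long-range query satisfies
$$
\Pr\bigl(\hat d(s_0,s_g)=d^*(s_0,s_g)\bigr)\ge1-V^{-3}.
$$

Appendix A contains the proof. With the least $\kappa$ satisfying (1), the running time is $n^{1+o(1)}$ when $\log V=o(\sqrt{\log n})$, and $n^{O(\log n)}$ in general.

**Corollary 1 (No side information).** Suppose Assumptions 1 and 2 hold, $R\le n$, and $\kappa\ge C'(\eta)\log n$. With probability at least $1-1/n$, all long-range queries are answered exactly. On this event, in a deterministic environment, moving to a successor with the smallest estimate is optimal whenever $R+1<d^*(s,s_g)<\infty$.

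*Proof.* Take $\mathcal N(x)=\mathcal S$ and apply a union bound over the $n^2$ queries. If $d^*(s,s_g)>R+1$, every successor of $s$ gives a long-range query. ∎

Some restriction on the range is necessary. Adding an edge between two isolated states changes only one distance, so it need affect only one noisy prediction.

**Shortlists from trajectories.** When transitions can be undone cheaply, a recorded trajectory through a state supplies other states close to it in both directions. Sets of this kind can replace the shortlists.

**Proposition 1.** Suppose Assumption 1 holds up to radius $2R$ and Assumption 2 holds. Suppose each state $x$ comes with a fixed set $T(x)$ of $2+\lceil\sqrt{3\log n/I}\rceil$ states in distinct cells, all within distance $R/2$ of $x$ in both directions. Let $V\ge R$ bound, for every $x$, the number of states $y$ with $\min(d^*(x,y),d^*(y,x))\le3R$. If (1) holds, each long-range query can be answered exactly, in time $O(n^2\log n)+nV^{O(\kappa)}$, with probability at least $1-V^{-3}-1/n$.

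For example, in a grid maze with $R$ polylogarithmic in $n$, the quantity $V$ is also polylogarithmic.

## 6 Lower Bounds

An *instance* is an environment together with cells, shortlists and a random base model satisfying Assumptions 1–3.

**Theorem 2 (Both terms are necessary).** Fix $\eta$, $\zeta$ and $\delta$. Let $n\to\infty$ with $6R\le V\le n$.

1. If $\kappa\le(1-\zeta)\sqrt{2\log n/I}$, then for every estimator there is an instance and a long-range query of finite distance on which the error exceeds $n^{\zeta/4}$ with probability $1-o(1)$.
2. There is $c=c(\eta)>0$ such that the following holds if $V\to\infty$ and $\kappa\le c\log V$. For every estimator there is an instance and a long-range query on which it misjudges whether the goal is reachable with probability at least $\frac12-o(1)$.

For fixed $\eta$ and $\delta$, Theorems 1 and 2 place the threshold at order $\sqrt{\log n}+\log V$. When $\log V=o(\sqrt{\log n})$, they locate it at
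$$
\kappa=(1+o(1))\sqrt{2\log n/I}.
$$

**Theorem 3 (Computation without shortlists).** Let $\eta=\frac13$, $\delta=1$, $V=n$ and $R\le n^{0.1}$. Suppose an estimator runs in time $T$ and answers each long-range query exactly with probability at least $1-n^{-3}$. Then $G(n,\frac12)$ can be distinguished from $G(n,\frac12)$ with a planted clique of size $\lceil n^{0.4}\rceil$, in time $n^{O(1)}T$ and with error probability $o(1)$.

This detection problem is conjectured to admit no $n^{o(\log n)}$-time algorithm; see Manurangsi, Rubinstein and Schramm (2021) for hypotheses of this kind. Under that conjecture, the exponent $O(\log n)$ in our running time has the right order. Both theorems are proved in Appendix B.

## 7 Conclusion

Under independent errors that are better than chance, long-range MAD can be recovered exactly in every finite environment, even when false shortcuts are common. The local range required is at most of order $\log n$ cell widths, and of order $\sqrt{\log n}$ with small shortlists.

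The results do not cover systematic bias, or errors shared by all predictions involving one state. The estimator needs access to the full state set, its constants are large, and we have not tested it empirically. The exact constant in the threshold remains open when $\log V$ is at least of order $\sqrt{\log n}$.

# Appendix

## A Proofs

Votes from distinct ordered pairs of cells are independent, and each is wrong with probability at most $\eta$. For any fixed family of $M$ such votes, the Chernoff and Hoeffding bounds give
$$
\Pr(\text{at least }M/2\text{ are wrong})\le e^{-IM}, \tag{2}
$$
$$
\Pr(\text{more than }(1-\gamma)M/2\text{ are wrong})\le e^{-\gamma^2M/2}. \tag{3}
$$
We take $C$ large enough that (1) implies $\kappa\ge12$ and $r\ge20\gamma^{-2}\log V$. Note that $k\ge24r$.

### A.1 A false route contains a large cut

**Lemma 1.** Let $m\ge\kappa$ and partition $\{1,\dots,m\}$ into $A$ and $B$. Suppose that at most $\xi\kappa$ of the first $\kappa$ indices lie in $B$, and at most $\xi\kappa$ of the last $\kappa$ lie in $A$. Then the induced partition of some window has at least $(\frac12-2\xi)\kappa^2$ crossing pairs.

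*Proof.* Call a run of $\kappa$ consecutive indices an *$A$-run* if it has at most $\xi\kappa$ members of $B$, and define *$B$-runs* symmetrically. No run is both. Take the first $B$-run and the last $A$-run that starts before it. Let $J$ be the interval they span.

*Case $|J|\le w$.* For each $1\le j\le\kappa$, split $J$ into $j$ arithmetic progressions of step $j$. Their first elements are distinct members of the $A$-run, and their last elements are distinct members of the $B$-run. So at least $j-2\xi\kappa$ progressions start in $A$ and end in $B$. Each contains a crossing pair with index difference $j$. These pairs are all distinct, and summing over $j$ gives at least $(\frac12-2\xi)\kappa^2$ of them.

*Case $|J|>w$.* Remove the two end indices of $J$. Every remaining run has more than $\xi\kappa$ members of each class. Choose a window of length $w-1$ in what remains, and divide it into $\lceil5/\xi^2\rceil$ pairs of adjacent runs.

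Consider one pair. Cut each of its runs into three pieces of length between $\kappa/4$ and $\kappa/2$. Call a piece *$A$-rich* if it has at least $\xi\kappa/3$ members of $A$, and similarly for $B$. Every piece is rich in at least one class.

One of the first three pieces is $A$-rich, and one of the last three is $B$-rich. Take the first $B$-rich piece after that $A$-rich piece. Its predecessor is $A$-rich, and these two adjacent pieces supply at least $\xi^2\kappa^2/9$ crossing pairs. Summing over the pairs of runs gives at least $5\kappa^2/9$. ∎

### A.2 Anchoring

Let $\mathcal E_1$ be the following event: for all $r$-element panels $A'$ and $B'$, with $A'$ earlier than $B'$, at most $(1-\gamma)r^2/2$ votes on $A'\times B'$ are wrong. The zone has at most $VR\le V^2$ members, so (3) gives
$$
\Pr(\mathcal E_1^c)\le V^{4r}e^{-\gamma^2r^2/2}\le V^{-6}.
$$
On $\mathcal E_1$, two facts hold for all such $A'$ and $B'$.

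- **(F1)** If every member of $A'$ reaches every member of $B'$, then at least half of the votes are yes.
- **(F2)** If at least half of the votes are yes, then $u$ reaches $v$ for at least a $\gamma/2$ fraction of the pairs $(u,v)\in A'\times B'$.

**Lemma 2 (Propagation).** Assume $\mathcal E_1$. Let $A\xrightarrow{a}B$, and let $o$ be any timed state.

1. If $o$ reaches at least $a+r$ members of $A$, it reaches all but fewer than $a+r$ members of $B$.
2. If at least $a+r$ members of $B$ reach $o$, then all but fewer than $a+r$ members of $A$ reach $o$.

*Proof.* Suppose (1) fails. After the deletions, there remain $r$ members of $A$ that $o$ reaches and $r$ members of $B$ that it does not. By transitivity, none of the former reaches any of the latter. This contradicts (F2). Part (2) is symmetric. ∎

**Lemma 3 (Few landmarks).** On $\mathcal E_1$, there are at most $V^4$ landmarks, and every frame is covered by one of them.

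*Proof.* Fix a frame. Suppose $r$ members of $C_3$ each reach fewer than $r$ members of $C_4$. By averaging, there is an $r$-element subset of $C_4$ for which the fraction of reaching pairs from these members is less than $r/k<\gamma/2$. This contradicts (F2). So fewer than $r$ members of $C_3$ have this defect.

Likewise, fewer than $r$ members of $C_3$ are reached by fewer than $r$ members of $C_2$. As $k>2r$, some $p\in C_3$ has neither defect. Lemma 2 with $a=0$ now gives:

- all but fewer than $r$ members of $C_1$ reach $p$;
- $p$ reaches all but fewer than $r$ members of $C_5$.

The same argument gives $p'\in C_7$ such that:

- all but fewer than $r$ members of $C_5$ reach $p'$;
- $p'$ reaches all but fewer than $r$ members of $C_9$.

Assign one such pair $(p,p')$ to each frame. This assignment is used only in the analysis.

Suppose frames $(C_l)$ and $(C'_l)$, possibly equal, receive the same pair. After deleting fewer than $r$ members from each of $C'_1$ and $C_5$, every remaining member of the first reaches every remaining member of the second, through $p$. By (F1), $C'_1\xrightarrow{r}C_5$. Similarly $C_5\xrightarrow{r}C'_9$, through $p'$. Hence $C_5$ covers $(C'_l)$.

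In particular, each frame is covered by its own middle panel, so all frames are covered when the algorithm ends. Also, no two frames that contribute a landmark receive the same pair. There are at most $(VR)^2\le V^4$ pairs. ∎

**Lemma 4 (Anchoring).** With probability at least $1-V^{-4}$, both statements below hold for every panel $U$ whose times exceed $9k\delta$.

1. If $U$ is anchored at $s_0$, then $(s_0,0)$ reaches all but fewer than $3r$ members of $U$.
2. Suppose $U$ lies on a shortest path from $s_0$ of length at least $R$, with each state timed by its distance from $s_0$. Then $U$ is anchored.

*Proof.* Frames avoid the cell of $s_0$. The landmarks are therefore independent of all blocks whose first cell contains $s_0$.

Let $\mathcal E_2$ be the event that either there are more than $V^4$ landmarks, or each landmark receives at most $(1-\gamma)k/2$ wrong votes from $(s_0,0)$. Conditioning on the landmarks and using (3),
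$$
\Pr(\mathcal E_2^c)\le V^4e^{-\gamma^2k/2}\le V^{-6}.
$$
Work on $\mathcal E_1\cap\mathcal E_2$, which has probability at least $1-V^{-4}$. By Lemma 3, the second alternative in $\mathcal E_2$ holds.

(1) Let $W$ be a landmark that anchors $U$. At least $k/2$ of the votes from $(s_0,0)$ to $W$ are yes, so $(s_0,0)$ reaches at least $\gamma k/2\ge3r$ members of $W$. Apply Lemma 2(1) with $a=2r$.

(2) Take the states of the path at times $\delta,2\delta,\dots,9k\delta$. They belong to $\mathcal N(s_0)$. By Assumption 2, they lie in distinct cells and avoid the cell of $s_0$. By (F1), they form a frame $(C_l)$. Let $W$ be a landmark that covers it.

The timed state $(s_0,0)$ reaches all of $C_1$. By Lemma 2(1), it reaches all but fewer than $2r$ members of $W$. The number of yes votes from $(s_0,0)$ to $W$ is therefore at least
$$
k-2r-(1-\gamma)k/2\;\ge\;k/2 .
$$

Let $o$ be the last member of $C_9$. Every member of $C_9$ reaches $o$. By Lemma 2(2), all but fewer than $2r$ members of $W$ reach $o$, and hence reach all of $U$. By (F1), $W\xrightarrow{2r}U$. ∎

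### A.3 Proof of Theorem 1

Consider all sequences of at most $w$ states that satisfy (R1), timed at consecutive multiples of $\delta$. For each, consider all partitions with at least $(\frac12-2\xi)\kappa^2$ crossing pairs. Votes depend on times only through their differences, so there are at most $n(2V)^w$ cases. Let $\mathcal E_0$ be the event that in every case fewer than half of the crossing votes are wrong.

Condition (1) gives
$$
\kappa^2\ge(1+\zeta)^2\,\frac{2\log n}{I}+C\kappa\log V .
$$
We have $1-4\xi=1-\zeta/2\ge\frac12$ and $(1-\zeta/2)(1+\zeta)^2\ge1$. Therefore
$$
I\bigl(\tfrac12-2\xi\bigr)\kappa^2\ge\log n+\tfrac14IC\kappa\log V .
$$
The crossing votes in each case come from distinct blocks. By (2),
$$
\Pr(\mathcal E_0^c)\le(2V)^w\,V^{-IC\kappa/4}\le V^{-4}
$$
for large $C$, since $w=O(\kappa)$.

Assume $\mathcal E_0$, the conclusion of Lemma 4 at $s_0$, and its conclusion at $s_g$ in the reversed graph. These hold together with probability at least $1-3V^{-4}\ge1-V^{-3}$.

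*No overestimation.* Suppose $L=d^*(s_0,s_g)$ is finite, and sample a shortest path at the multiples of $\delta$. Assumptions 2 and 3 give (R1). Each member of this route reaches every later member, so $\mathcal E_0$ gives (R2). Lemma 4(2), applied at both ends, gives (R3). Hence $\hat d\le L$.

*No underestimation.* Suppose a route of length $L$ with $R<L<d^*(s_0,s_g)$ is accepted. Let $A$ be the set of indices $i$ such that $(s_0,0)$ reaches $u_i$, and let $B$ be its complement. Any member that reaches $(s_g,L)$ has its index in $B$, since otherwise $d^*(s_0,s_g)\le L$.

The head contains all but $9k$ of the first $\kappa$ members. By Lemma 4(1), at most $9k+3r\le\xi\kappa$ of the first $\kappa$ indices lie in $B$. The same argument for the tail shows that at most $\xi\kappa$ of the last $\kappa$ indices lie in $A$.

By Lemma 1, some window has at least $(\frac12-2\xi)\kappa^2$ crossing pairs for $(A,B)$. By transitivity, $u_a$ does not reach $u_b$ in any of them. By (R2), more than half of their votes are yes, and thus wrong. This contradicts $\mathcal E_0$. The argument includes the case $d^*(s_0,s_g)=\infty$. ∎

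### A.4 Proof of Proposition 1

Remove from each $T(x)$ any states in the cells of $s_0$ and $s_g$. Declare $(x,y)$ *near* if more than half of the pairs in $T(x)\times T(y)$ have $d_\theta\le2R$. Put $y$ in $\mathcal N(x)$ if $(x,y)$ or $(y,x)$ is near. This takes time $O(n^2\log n)$.

If $d^*(x,y)\le R$, every pair in $T(x)\times T(y)$ has distance at most $2R$. If $d^*(x,y)>3R$, every such pair has distance greater than $2R$. In either case, (2) shows that the decision is wrong with probability at most $n^{-3}$. So, with probability at least $1-1/n$, the shortlists satisfy Assumption 3 and lie inside the true neighbourhoods of radius $3R$.

Define $\mathcal E_0$ and $\mathcal E_1$ using these true neighbourhoods, which are deterministic and have size at most $V$. Their probability bounds are unchanged. The shortlists use no block involving the cell of $s_0$ or $s_g$, so the bound for $\mathcal E_2$ is unchanged at both ends. The rest of the proof of Theorem 1 is deterministic. ∎

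## B Lower-Bound Instances

For Theorem 2, a *unit* is a cell consisting of a directed cycle of $\delta$ states, numbered $0,\dots,\delta-1$. To *connect* one unit to another, we add an edge from state $\delta-1$ of the first to state $0$ of the second. Unused states are isolated singleton cells with singleton shortlists. Every state has a self-loop. All predictions are truncated at $R+1$, and any block not described below reports the true truncated distances.

### B.1 Proof of Theorem 2(1)

Put $M=\lfloor n/(3R)\rfloor-1$, and connect $2\kappa(M+1)$ units in a line. For $g=1,\dots,M$, add a two-step detour around the connecting edge that follows unit $2\kappa g$. The detour passes through a new singleton cell.

Draw independent fair bits $z_1,\dots,z_M$, and delete the $g$-th bypassed edge when $z_g=1$. The distance from the start of the line to its end is a known constant plus $\sum_g z_g$.

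As shortlists, use the radius-$R$ neighbourhoods in the graph with no deletions. They are valid for every $z$ and have size at most $6R$.

Units more than $\kappa$ positions apart are at distance greater than $R$. So $z_g$ affects truncated distances only in the
$$
E=\kappa(\kappa+1)/2
$$
forward blocks whose units lie on opposite sides of its edge and at most $\kappa$ positions apart. These sets of blocks are disjoint for different $g$. Independently for each such block, let the model report the distances corresponding to $z_g$ with probability $1-\eta$, and those corresponding to $1-z_g$ otherwise. Assumptions 1 and 2 hold for every $z$.

It can only help the estimator to see the $E$ noisy copies of each bit directly. Call a bit *ambiguous* if exactly $\lfloor E/2\rfloor$ of its copies equal $1$. The bits are ambiguous independently, each with probability at least
$$
\frac{2^E}{E+1}\,\eta\,\bigl(\eta(1-\eta)\bigr)^{E/2}
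=\frac{\eta\,e^{-IE}}{E+1}\;\ge\;n^{-1+\zeta-o(1)} .
$$
The last step uses $IE\le(1-\zeta)^2\log n+O(\sqrt{\log n})$. Since $M=n^{1-o(1)}$, at least $n^{\zeta-o(1)}$ bits are ambiguous with probability $1-o(1)$.

Given the copies, the bits remain independent, and each ambiguous bit has variance at least $\eta(1-\eta)$. Their sum therefore has conditional standard deviation at least $n^{\zeta/2-o(1)}$. By the Berry–Esseen theorem, every interval of length $2n^{\zeta/4}$ contains the sum with conditional probability $o(1)$.

Thus the estimator's error exceeds $n^{\zeta/4}$ with probability $1-o(1)$ on average over $z$, and hence for some fixed $z$. ∎

### B.2 Proof of Theorem 2(2)

Let $m=\lfloor V^{1/8}\rfloor$, which exceeds $\kappa$ for large $V$. Create layers $0,\dots,m+1$. The two outer layers have one unit each, and every inner layer has $M=\lfloor(V/\delta-2)/m\rfloor$ units. These units contain at most $V$ states in total. Give each of those states the whole set as its shortlist. The query joins the states numbered $0$ in the two outer units.

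Under the null hypothesis, no units are connected and the distance is infinite. Under the alternative, choose one unit uniformly from each layer and connect the chosen units in order. The distance is then $(m+1)\delta>R$.

For each pair of units in layers $i<j$ with $j-i\le\kappa$, draw an independent bit. It equals $1$ with probability $1-\eta$ if both units are on the chosen path, and with probability $\eta$ otherwise. Under the null, all these probabilities are $\eta$.

If the bit is $1$, the block reports the truncated distances that would hold if both units were on the path. Otherwise it reports $R+1$. Assumptions 1 and 2 hold under the null and for each chosen path, and all other blocks are the same in every case.

Let $\Lambda_\pi$ be the likelihood ratio of the bits under path $\pi$ with respect to the null, and put
$$
\beta=\frac{(1-\eta)^2}{\eta}+\frac{\eta^2}{1-\eta}>1 .
$$
Then $\mathbb E_0[\Lambda_\pi\Lambda_{\pi'}]=\beta^b$, where $b$ counts the bits whose two units lie on both paths. Each such bit involves an inner layer in which the paths agree, and each of those layers accounts for at most $2\kappa$ bits.

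For independent uniform paths, the number of agreeing inner layers is $\mathrm{Binomial}(m,1/M)$. Therefore
$$
\mathbb E_0\bigl[(\mathbb E_\pi\Lambda_\pi)^2\bigr]\le\Bigl(1+\frac{\beta^{2\kappa}}{M}\Bigr)^{m}.
$$
With $c=1/(4\log\beta)$ we have $\beta^{2\kappa}\le V^{1/2}$, so the right side is $1+O(V^{-1/4})$.

By Cauchy–Schwarz, the total variation distance between the null and the mixture of alternatives tends to zero. Every test thus errs with probability at least $\frac12-o(1)$ under the null or under some fixed path. ∎

### B.3 Proof of Theorem 3

Given an $n$-vertex graph $H$, assign its vertices independently and uniformly to layers $0,\dots,R+1$. Keep each edge of $H$ independently with probability $2/3$. For vertices $x,y$ in layers $i<j$, set $d_\theta(x,y)=j-i$ if $xy$ is a kept edge. Set $d_\theta(x,x)=0$, and set all other predictions to $R+1$.

If $H$ has no planted clique, then, given the layers, this is a valid base model with $\eta=\frac13$ for the environment in which all states are isolated.

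If $H$ has a planted clique, it meets every layer with probability $1-o(1)$. Condition on the clique and the layers, and suppose this happens. Consider the environment with an edge from each clique vertex to every clique vertex in the next layer. Clique vertices in layers $i<j$ are at distance $j-i$, and all other pairs of distinct states are at infinite distance. The predictions are independent, and each equals $\min(d^*,R+1)$ with probability at least $2/3$. The base model is again valid.

Run the estimator on every pair from layer $0$ to layer $R+1$. All these queries are long-range, so all answers are correct with probability at least $1-1/n$. Report a planted clique exactly when some answer is finite. ∎
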